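# Input Dimension and the Existence of a Stationary Distribution of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziyin, Li and Ueda computed the stationary distribution of the stochastic gradient descent (SGD) diffusion for a linear model of arbitrary depth and width with one input feature. We ask whether any stationary distribution survives when there are more features, and we answer this for Gaussian data at every depth, width and input covariance. With two or more hidden layers, a second feature forces every stationary distribution to represent the zero function. With one hidden layer there is a critical dimension. A nontrivial stationary distribution can exist with two features, with three only if they are exactly isotropic, and never with four or more. Beyond this threshold the diffusion explodes in finite time, with probability one when the learning rate is small. Up to the threshold, a single neuron with $n$ isotropic features has tail index $(11-n)/4$.

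## I. Introduction

Statistical descriptions of SGD usually start from the diffusion

$$d\theta=-\nabla L(\theta)\,dt+\sqrt{TC(\theta)}\,dB_t. \tag{1}$$

Here $L=\mathbb E[\ell]$ is the loss, $C$ is the covariance of the per-sample gradient, and the temperature $T$ is the learning rate divided by the batch size. Near a minimum, the stationary law is Gaussian if $C$ is treated as constant [2]. When the dependence of $C$ on $\theta$ is kept, linear regression has a power-law tail whose index depends on $T$ [3,4].

Ziyin, Li and Ueda [1] solved a deep model with the exact covariance. Their law of balance reduces Eq. (1) to one dimension. At depth $D$ and small $T$, the learned slope $v$ has a stationary density with tail

$$p(v)\sim v^{-5+3/(D+1)}, \tag{2}$$

and it never takes the wrong sign. The input of this model is a scalar.

For vector inputs, Chen et al. [5] and Corlouer et al. [6] obtain stationary laws for individual modes, under alignment and balance assumptions that again make the dynamics one-dimensional. Other results describe noise equilibria [7], local attraction to saddles [5,8], rank decay under label noise [9], and implicit bias in interpolating rank-one networks [10]. Global well-posedness is known for a diffusion limit of coordinatewise networks [11]. To our knowledge, no earlier work determines for which input dimensions the unreduced diffusion has a stationary distribution.

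We settle this for the model of Ref. [1] with a vector input. Section II shows how the law of balance changes. Section III gives the classification, the two mechanisms that destroy stationarity, and the tail index. The proofs, in Appendix A, use Lyapunov functions in the manner of Khasminskii [12] and the classical idea that anisotropic noise has an effective dimension [13,14].

## II. Noise Balance with Several Input Features

### A. The Model

Let $x\in\mathbb R^n$, $y\in\mathbb R$, and

$$\ell=(v\cdot x-y)^2,\qquad v=\sum_{i=1}^d v_i,\qquad v_i=u_i^{(D)}\cdots u_i^{(1)}w_i,$$

with $w_i\in\mathbb R^n$, $u_i^{(k)}\in\mathbb R$ and $D\ge1$. For $n=1$ this is the model of Ref. [1]. For $D=1$ it is the fully connected two-layer linear network of width $d$.

Write $\Sigma=\mathbb E[xx^{\top}]$, $b=\mathbb E[xy]$, and

$$\mu(v)=2(b-\Sigma v),\qquad G(v)=4T\operatorname{Cov}[x(v\cdot x-y)].$$

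We always assume finite fourth moments, $b\ne0$, and $G(v)\succ0$ for all $v$. The last condition is the condition $\Delta>0$ of Ref. [1]. Equation (1) has the same generator as

$$dw_i=\Big(\prod_k u_i^{(k)}\Big)dM,\qquad du_i^{(k)}=\Big(\prod_{j\ne k}u_i^{(j)}\Big)w_i\cdot dM,\qquad dM=\mu\,dt+G^{1/2}dB, \tag{3}$$

where $B$ is now $n$-dimensional. The coefficients are smooth, so there is a unique solution up to an explosion time $\zeta$.

A probability measure $\pi$ is *stationary* if $\mathbb P_\pi(t<\zeta,\ \theta_t\in\cdot)=\pi$ for all $t$. It is *trivial* if $v=0$ almost surely under $\pi$. The point mass $\delta_0$ is always a trivial stationary distribution.

*Gaussian data* means $x\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $y=v^*\cdot x+\epsilon$. Here $v^*\neq0$, and $\epsilon$ is centered, independent of $x$, and of variance $\sigma^2>0$. Wick's formula gives

$$\tilde G:=\Sigma^{-1/2}G\Sigma^{-1/2}=4T\big[(\sigma^2+|z|^2)I+zz^{\top}\big],\qquad z=\Sigma^{1/2}(v-v^*). \tag{4}$$

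Only moments up to order four enter, so unbounded inputs play no role. For example, a finite dataset gives the same diffusion: take $\epsilon=\pm\sigma$, and let $\Sigma^{-1/2}x$ have independent coordinates equal to $0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$.

### B. A One-Sided Law of Balance

Let $g_-$ and $g_+$ be the smallest and largest eigenvalues of $G$. Fix a subnetwork, drop its index, and set

$$\Delta_{kl}=(u^{(k)})^2-(u^{(l)})^2,\qquad Q=|w|^2-(u^{(k)})^2,\qquad P=\prod_{j\ne k}u^{(j)}.$$

In Itô's formula, every squared layer norm has the same first-order term $2v_i\cdot dM$. Subtracting gives the law of balance of Ref. [1] in the form

$$\dot\Delta_{kl}=-\Delta_{kl}\Big(\prod_{j\ne k,l}u^{(j)}\Big)^2w^{\top}Gw, \tag{5}$$

$$\dot Q=P^2\big[(u^{(k)})^2\operatorname{tr}G-w^{\top}Gw\big]\ge P^2\big[(n-1)g_-(u^{(k)})^2-g_+Q\big]. \tag{6}$$

Thus $\min(Q,0)$ is nondecreasing, and the conditions $Q\ge0$ and $Q>0$ are preserved. The scalar layers still tend to balance each other. For $n\ge2$, however, the noise pushes the first layer past the balanced point.

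## III. Stationary Distribution

**Theorem 1.** *Consider Gaussian data and any width. A nontrivial stationary distribution exists at some temperature $T>0$ if and only if one of the following holds:*

1. *$n=1$;*
2. *$D=1$ and $n=2$;*
3. *$D=1$, $n=3$, and $\Sigma$ is a multiple of the identity.*

*In these cases one exists for all sufficiently small $T$.*

The first case is due to Ref. [1]. The rest follows from Theorems 2–4.

### A. Collapse of Deep Models

**Theorem 2.** *Let $D\ge2$ and $n\ge2$. Let the width, the temperature and the data be arbitrary, subject to the assumptions of Section II.*

1. *If initially $0<|u_i^{(1)}|=\dots=|u_i^{(D)}|<|w_i|$ for every $i$, then $v_t\to0$ with positive probability.*
2. *Every stationary distribution is trivial.*
3. *For Gaussian data and any initialization, $\zeta=\infty$ almost surely, and $t^{-1}\int_0^t\mathbb P(\theta_s\in\mathcal K)\,ds\to0$ for every compact set of parameters $\mathcal K\subset\{v\ne0\}$.*

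The reason is topological. At fixed $Q>0$, the vector $w$ moves outside a ball of radius $\sqrt Q$, and the scalar layers vanish on its boundary. The half of the boundary where $w\cdot b<0$ is attracting. For $n=1$ the exterior of the ball is disconnected, which gives the sign coherence of Ref. [1]. For $n\ge2$ the vector can go around the ball. An irrelevant feature of arbitrarily small variance is enough to allow this.

Local attraction to such saddles is familiar [5,8]. The work in Theorem 2 is to show that one shared noise can carry all subnetworks there together.

### B. A Critical Dimension at Depth 1

**Theorem 3.** *Let $D=1$, with Gaussian data and any width. Suppose that $n\ge4$, or that $n=3$ and $\Sigma$ is not a multiple of the identity.*

1. *For every $T>0$ and every nonzero initialization, $\mathbb P(\zeta<\infty)>0$. Almost surely either $\zeta<\infty$ or $\theta_t\to0$. Hence $\delta_0$ is the only stationary distribution.*
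2. *There is $T_0>0$, depending only on the data, such that $\zeta<\infty$ almost surely for every $T\le T_0$ and every nonzero initialization.*

**Theorem 4.** *Let $D=1$, with Gaussian data.*

1. *If $n\le2$, then $\zeta=\infty$ almost surely for every width, temperature and initialization. The same holds at width one if $n=3$ and $\Sigma\propto I$.*
2. *If $n=2$, or if $n=3$ and $\Sigma\propto I$, then at every width a nontrivial stationary distribution exists for all small $T$.*

To see where the threshold comes from, take one neuron and $\Sigma=I$. At large $v$, the noise covariance is approximately proportional to $|v|^2I+vv^{\top}$. Its radial variance is twice that of each of the $n-1$ tangential directions. Up to a time change, $|w|$ therefore behaves like the norm of a Brownian motion in dimension

$$\delta=\frac{n+1}{2}.$$

This is transient when $\delta>2$, that is, when $n>3$. At $n=3$, any anisotropy makes it transient. The gradient cannot prevent the resulting explosion, because its ratio to the noise is bounded.

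### C. Power-Law Tail

**Theorem 5.** *Let $D=d=1$, with Gaussian data, $\Sigma=I$ and $n\in\{2,3\}$. At any temperature, every stationary distribution $\pi\ne\delta_0$ satisfies*

$$\pi(|v|>s)\asymp s^{-(11-n)/4}\qquad(s\to\infty),$$

*where $\asymp$ denotes upper and lower bounds up to positive constants.*

At $n=1$ the formula gives $5/2$, in agreement with Eq. (2). The index is still independent of the learning rate, but it falls to $9/4$ and then to $2$. In the critical dimension, the expected stationary loss is therefore infinite however small $T$ is.

## IV. Conclusion

In this model, the existence of a nontrivial stationary distribution is a low-dimensional phenomenon. Outside the three cases of Theorem 1, a state that appears stationary near a global minimum can only be transient. We expect its lifetime to be very long at small $T$, but we have not estimated it.

The results concern the diffusion (1), which stops approximating discrete SGD as the weights diverge. For $D\ge2$ they concern the architecture of Ref. [1], and fully connected deep networks remain open. We have also not decided whether a network of width at least two can explode when $D=1$, $n=3$ and $\Sigma\propto I$. Theorem 1 does not depend on that question.

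## Appendix A: Theoretical Considerations

### 1. Background

Let $\mathcal L$ be the generator of Eq. (3), and let $\Gamma(f)$ be the rate of quadratic variation of $f(\theta_t)$. We write $\mathbb P^0$ and $\mathcal L_0$ for the law and generator with $\mu$ replaced by zero. Put $e=b/|b|$ and $\langle v\rangle=\sqrt{1+|v|^2}$. Matrix norms are Frobenius norms.

Positive constants $c,K$ may change from line to line. They may depend on $T$, except in bounds where $T$ is displayed. For Gaussian data, Eq. (4) gives

$$k_1T\langle v\rangle^2I\preceq G\preceq k_2T\langle v\rangle^2I,\qquad \mu^{\top}G^{-1}\mu\le1/T, \tag{A1}$$

with $k_1,k_2>0$ depending only on the data. In particular, $\operatorname{tr}G\le\kappa g_-$ with $\kappa=nk_2/k_1$.

We use five standard facts.

**(F1) Local martingales.** A continuous local martingale on $[0,\zeta)$ is a time-changed Brownian motion. Almost surely it either converges and has finite quadratic variation, or is unbounded both above and below.

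**(F2) Zeros.** Suppose a vector $\vartheta$ of weights satisfies $d\vartheta=O(|\vartheta|)\,dM$ locally. Then it can neither leave nor reach zero before $\zeta$, by Gronwall's inequality and Itô's formula for $\log|\vartheta|$. This applies to $(u_i,w_i)$ when $D=1$, and to $(u_i^{(k)})_k$ when $D\ge2$.

**(F3) Removing the gradient.** For Gaussian data, (A1) gives Novikov's condition. The Girsanov density $Z_t$ satisfies $\mathbb E^0Z_t^{-1}\le e^{t/T}$ and $\mathbb E^0Z_t^2\le e^{t/T}$. By Cauchy–Schwarz, any event $A$ determined by the path up to $t\wedge\zeta$ satisfies

$$\mathbb P(A)\ge e^{-t/T}\mathbb P^0(A)^2,\qquad \mathbb P^0(A)\ge e^{-t/T}\mathbb P(A)^2.$$

Under $\mathbb P^0$, changing $T$ only rescales time. Whether explosion has positive probability is therefore independent of $T$.

**(F4) Steering.** Replace $dM$ in Eq. (3) by $h(t)\,dt$, with $h$ piecewise continuous. If this ODE leads from $\theta$ into an open set $O$, then $\mathbb P_\theta(\theta_t\in O)>0$ for all small $t>0$.

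Indeed, cut off the coefficients outside a large ball. By the support theorem [15], the support of the path law is the closure of the solutions of the Stratonovich equation with $dB$ replaced by a control. Since $G$ is invertible, we may run $h$ arbitrarily fast. The contribution of the Stratonovich drift then tends to zero.

**(F5) Time averages.** Suppose the process stays in a locally compact set and never explodes there. Its semigroup $P_s$ then preserves bounded continuous functions. Every vague limit point $\nu$ of $t^{-1}\int_0^tP_s(\theta,\cdot)\,ds$ is invariant. Indeed, $\nu(P_sf)\le\nu(f)$ for continuous compactly supported $f\ge0$, and the measures $\nu P_s$ and $\nu$ have the same finite mass.

### 2. Proof of Theorem 2

**Part 1.** Equation (5) preserves balance. After absorbing signs into $w_i$, the dynamics is

$$du_i=u_i^{D-1}w_i\cdot dM,\qquad dw_i=u_i^D\,dM,\qquad u_i>0. \tag{A2}$$

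The control ODE conserves each $Q_i=|w_i|^2-u_i^2>0$, so it reads

$$\dot w_i=(|w_i|^2-Q_i)^{D/2}h.$$

Write $w_i=\xi_ie+w_i^\perp$ with $w_i^\perp\perp e$, and put $c_i=Q_i-|w_i^\perp|^2$. Call subnetwork $i$ *shaded* if $\xi_i<0$ and $c_i>0$. This is an open condition.

Under $h=e$, the vector $w_i^\perp$ is constant and $\dot\xi_i=(\xi_i^2-c_i)^{D/2}$. Since $D\ge2$, a shaded subnetwork stays shaded, with $\xi_i\to-\sqrt{c_i}$ and $u_i\to0$. An unshaded one reaches $\xi_i=+\infty$ in finite time, unless $c_i=0$ and $\xi_i<0$.

We claim that whenever some subnetwork is unshaded, a control can increase the number of shaded ones while keeping all weights finite.

If some $j$ has $c_j=0$ and $\xi_j<0$, apply $h=-w_j^\perp$ for a short time. This shades $j$ and keeps the shaded subnetworks shaded.

Otherwise apply $h=e$. Let $t^*$ be the first blow-up time and $\mathcal B$ the set of indices that blow up at $t^*$. Fix $j\in\mathcal B$, stop at a time $t<t^*$, and put $R=\xi_j(t)$. For every $i\in\mathcal B$,

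$$t^*-t=\int_{\xi_i(t)}^\infty\frac{ds}{(s^2-c_i)^{D/2}}\sim\frac{\xi_i(t)^{1-D}}{D-1}.$$

Hence $w_i/R\to e$ as $t\uparrow t^*$.

Since $n\ge2$, there is a smooth path $\gamma:[0,1]\to S^{n-1}$ from $e$ to $-e$. Put $\gamma_R(s)=\gamma(s)+(1-s)w_j^\perp/R$, and apply for one unit of time the control

$$h=R^{1-D}\tilde h,\qquad \tilde h=\frac{\dot\gamma_R}{(|\gamma_R|^2-Q_j/R^2)^{D/2}}.$$

The rescaled vectors $\tilde w_i=w_i/R$ solve $\dot{\tilde w}_i=(|\tilde w_i|^2-Q_i/R^2)^{D/2}\tilde h$. Thus $\tilde w_j=\gamma_R$, and $w_j$ ends at the shaded point $-Re$.

As $R\to\infty$ we have $\tilde h\to\dot\gamma$. By continuous dependence, every $\tilde w_i$ with $i\in\mathcal B$ converges uniformly to $\gamma$ and so stays finite. The other subnetworks move by $O(R^{1-D})$, so those that were shaded remain so for large $R$. This proves the claim.

After at most $d$ such steps, all subnetworks are shaded. The control $h=e$ then brings the state arbitrarily close to a point where $u_i=0$, $w_i=w_i^\dagger$ and $w_i^\dagger\cdot b<0$ for all $i$. Define

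$$\Lambda=\sum_i\big(u_i+|w_i-w_i^\dagger|^2\big).$$

Because $\mu(0)=2b$, on $\{\Lambda\le\varepsilon\}$ with $\varepsilon$ small we have

$$\mathcal Lu_i\le-cu_i^{D-1},\qquad \mathcal L|w_i-w_i^\dagger|^2\le Ku_i^D,\qquad \mathcal L\Lambda\le0.$$

By (F4), the diffusion reaches $\{\Lambda<\varepsilon/2\}$ with positive probability. By the supermartingale inequality, it then stays in $\{\Lambda<\varepsilon\}$ forever with probability at least $1/2$. On that event, the first inequality shows that $u_i$ converges and that $\int^\infty u_i^{D-1}dt<\infty$. Hence every $u_i\to0$, and $v\to0$.

**Part 2.** Run the process from a nontrivial stationary distribution. A monotone stationary process is constant, so each $|\Delta_{kl}|$ is constant. By Eq. (5), a subnetwork with some $\Delta_{kl}\ne0$ has $v_i=0$ at all times. By (F2), the same holds for a subnetwork whose scalar weights all vanish.

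The remaining subnetworks have nonzero scalar weights of equal modulus. Their index set and their signs do not change in time. Conditioning on these, with a nonempty index set, gives a stationary solution of Eq. (A2).

By Eq. (6), $\min(Q_i,0)$ is constant, while $\dot Q_i>0$ whenever $Q_i\le0$. Thus $Q_i>0$ almost surely. The proof of Part 1 now gives $u_i(t)\to0$ with positive probability. This is impossible for a strictly positive stationary process.

**Part 3.** Work under $\mathbb P^0$ and fix a subnetwork. If its scalar weights all vanish, it does not move. Otherwise, Eq. (5) shows that one fixed scalar weight $u^{(k)}$ has the largest modulus at all times. By (F2) it never vanishes. It is therefore a local martingale of constant sign, and is bounded by (F1).

The equality in Eq. (6) gives $\dot Q\le0$ whenever $|w|^2\ge\kappa(u^{(k)})^2$. Hence $w$ is bounded too, and $\zeta=\infty$. This transfers to $\mathbb P$ by (F3). The statement about time averages follows from (F5) and Part 2. ∎

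### 3. Three Lemmas for $D=1$

From now on the data are Gaussian. Let $u=(u_i)\in\mathbb R^d$, let $W$ have rows $w_i^{\top}$, and put $\rho=|u|^2+\|W\|^2$. Then $v=W^{\top}u$ and $|v|\le\rho/2$. With $S=|u|^2I+W^{\top}W$, Itô's formula gives

$$dv=S\,dM+Gv\,dt,\qquad d\rho=4v\cdot dM+\big(|u|^2\operatorname{tr}G+\operatorname{tr}WGW^{\top}\big)dt. \tag{A3}$$

The first lemma controls the time spent where the weights are large but $v$ is small.

**Lemma 1.** *There is a bounded smooth function $H$ with*

$$\mathcal L_0H\ge\frac{c\rho^2-K|v|\langle v\rangle^2}{(1+\rho)^2},\qquad \mathcal LH\ge c-\frac{K\langle v\rangle^2}{1+\rho}.$$

*Proof.* Let $f(0)=f'(0)=0$ and $f''(s)=1/(1+s^2)$, so that $|f'|\le2$ and $0\le f(s)\le2|s|$. Write $v^j$ for the coordinates of $v$, and take

$$H=(1+\rho)^{-2}\sum_jf(v^j).$$

Since $f''(v^j)\ge\langle v\rangle^{-2}$ and $\operatorname{tr}S^2\ge\rho^2/n$, the terms containing $f''$ contribute at least

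$$\frac{\operatorname{tr}(SGS)}{2\langle v\rangle^2(1+\rho)^2}\ge\frac{c\rho^2}{(1+\rho)^2}.$$

The other terms of $\mathcal L_0H$ come from the drift $Gv$, from $\mathcal L_0(1+\rho)^{-2}$, and from the covariation $4SGv$ of $v$ and $\rho$. By (A1) and (A3), each is $O(|v|\langle v\rangle^2(1+\rho)^{-2})$. This proves the first bound.

Restoring $\mu$ adds $O(\langle v\rangle/(1+\rho))$. The second bound follows from $|v|\le\rho$ and $\rho^2/(1+\rho)^2\ge1-2/(1+\rho)$. ∎

The next two lemmas concern one neuron $(u,w)$ of the network, with $Q=|w|^2-u^2$ and $n\ge2$.

**Lemma 2.** *Almost surely on $\{\zeta=\infty\}$, the neuron enters the invariant cone $\{Q\ge0\}$.*

*Proof.* Let $Q(0)<0$, and let $\tau$ be the entrance time. Before $\tau$, Eq. (6) gives

$$\dot Q\ge g_-u^2\ge\kappa^{-1}w^{\top}Gw.$$

The quadratic variation of $u$ up to $\tau\wedge\zeta$ is therefore at most $\kappa|Q(0)|\le\kappa u(0)^2$.

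Under $\mathbb P^0$, (F1) and Brownian scaling show that $|u|\ge|u(0)|/2$ until $\tau\wedge\zeta$, with a probability bounded below in terms of $\kappa$ alone. On that event $\dot Q\ge k_1Tu(0)^2/4$, so $\tau\wedge\zeta\le4/(k_1T)$. By (F3), this bound also holds with uniformly positive $\mathbb P$-probability. The Markov property gives $\tau\wedge\zeta<\infty$ almost surely. ∎

**Lemma 3.** *There is $T_0>0$, depending only on the data, with the following property. For each $T\le T_0$ there is a quadratic form $V(u,w)$, positive on the punctured cone, such that on this cone*

$$\mathcal L\log V\ge c,\qquad \Gamma(\log V)\le K$$

*whenever $|v|$ is sufficiently small.*

*Proof.* Put $p=u+w\cdot e$, $s=|w+ue|$ and $\varrho=u^2+|w|^2$. Then

$$dp=(w+ue)\cdot dM,\qquad s^2=Q+2pu,\qquad \varrho\le3u^2+2s^2.$$

Take $V=p^2+aQ+a'\varrho$, where $a=k_1/(2k_2)$ and $a'>0$ will be small.

First freeze the coefficients $\mu$ and $G$ at $v=0$. Equations (6) and (A1) give

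$$\mathcal Lp^2\ge4|b|p^2+k_1Ts^2,\qquad \dot Q\ge k_1Tu^2-k_2T(s^2+2|pu|).$$

The process $Q$ has no martingale part, and $p^2s^2/V\le p^2/a+2|pu|$. For $T\le1$ it follows that

$$\frac{\Gamma(V)}{2V}\le4k_2T\Big(\frac{p^2}{a}+2|pu|\Big)+Ka'\varrho.$$

Since $V\mathcal L\log V=\mathcal LV-\Gamma(V)/(2V)$, we obtain

$$V\mathcal L\log V\ge\Big(4|b|-\frac{4k_2T}{a}\Big)p^2+\frac{k_1T}{2}s^2+ak_1Tu^2-9k_2T|pu|-Ka'\varrho.$$

For small $T$, the $p^2$ term and half of the $u^2$ term absorb the cross term. Choosing $a'$ small then leaves a positive multiple of $\varrho$.

At fixed $v$, both $\mathcal L\log V$ and $\Gamma(\log V)$ are homogeneous of degree zero in $(u,w)$. Compactness of the unit sphere and continuity in $v$ extend the bounds to small $|v|$. ∎

### 4. Proof of Theorem 3

**Step 1: a superharmonic function.** Let $Y=W\Sigma^{-1/2}$ and $R=\|Y\|$. When $u$ and $W$ are nonzero, define

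$$\hat Y=\frac YR,\quad \hat u=\frac u{|u|},\quad q=\hat Y^{\top}\hat u,\quad \omega=\frac z{\sqrt{\sigma^2+|z|^2}},\quad \lambda=\frac{4T(\sigma^2+|z|^2)|u|^2}{R^2}.$$

Both $|q|$ and $|\omega|$ are at most one. Let $\mathcal K$ be the closure of the set of triples $(\hat Y,\hat u,\omega)$ that occur. It is compact.

Suppose the gradient of $\Phi(Y)$ is homogeneous of degree $-1$. Equation (4) gives $\mathcal L_0\Phi=\lambda\,\mathcal A\Phi$, where

$$\mathcal A\Phi=\tfrac12\operatorname{tr}\Big[(I+\omega\omega^{\top})\,\nabla_\xi^2\Phi(\hat Y+\hat u\xi^{\top})\big|_{\xi=0}\Big].$$

For $\Phi_0=\log R^2$,

$$\mathcal A\Phi_0=n+|\omega|^2-2|q|^2-2(\omega\cdot q)^2\ge n-3.$$

If $n\ge4$, take $\Phi=\Phi_0$.

If $n=3$, a zero of $\mathcal A\Phi_0$ in $\mathcal K$ has $|q|=1$ and $\omega=\pm q$. The first condition forces $\hat Y=\hat uq^{\top}$. The second requires $|z|\to\infty$ along an approximating sequence. Since $z=R|u|\Sigma q-\Sigma^{1/2}v^*$, the limit satisfies $\omega=\Sigma q/|\Sigma q|$. Hence $\Sigma q=sq$ for some $s$.

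Consider the scale-invariant function

$$\Phi_1=\frac{\operatorname{tr}Y\Sigma^2Y^{\top}}{R^2}-\Big(\frac{\operatorname{tr}Y\Sigma Y^{\top}}{R^2}\Big)^2.$$

It is unchanged when $\Sigma$ is replaced by $\Sigma-sI$ in this formula. At a zero of $\mathcal A\Phi_0$ we therefore have

$$\Phi_1(\hat Y+\hat u\xi^{\top})=|(\Sigma-sI)\xi|^2+O(|\xi|^3).$$

Thus $\mathcal A\Phi_1\ge\operatorname{tr}(\Sigma-sI)^2>0$ there, because $\Sigma$ is not a multiple of the identity. By compactness, $\Phi=\Phi_0+\eta\Phi_1$ has $\mathcal A\Phi\ge c$ on $\mathcal K$ for small $\eta>0$.

In both cases $\mathcal L_0\Phi\ge c\lambda$ and $\Gamma(\Phi)\le K\lambda$. These bounds are trivial when $u=0$. For small $\varepsilon\le2/3$, the function $F=e^{-\varepsilon\Phi}\asymp R^{-2\varepsilon}$ then satisfies $\mathcal L_0F\le-c\lambda F$.

Since $|v|\le KR|u|$, we have $\lambda\ge c|v|^4/R^4$. Also $R^2\le K\rho$. Hence, on $\{W\neq0\}$,

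$$\mathcal L_0F\le-cX^4,\qquad X:=\frac{|v|}{(1+\rho)^{2/3}}. \tag{A4}$$

**Step 2: explosion in bounded time.** Fix $a>0$. Start with $F\le a$, and let $\tau$ be the first time that $F=2a$. Since $F$ is a nonnegative local supermartingale, $\mathbb P^0(\tau<\zeta)\le1/2$.

On $\{F\le2a\}$, $\rho$ is bounded away from zero. Lemma 1 and Young's inequality give

$$\mathcal L_0H\ge2c_a-K(X+X^3)\ge c_a-K_aX^4.$$

By (A4), $\mathcal L_0(K_a'F-H)\le-c_a$ there for a large constant $K_a'$. The function $K_a'F-H$ is bounded on this set. Itô's formula and localization therefore bound $\mathbb E^0[\tau\wedge\zeta]$ uniformly in the starting point.

By Markov's inequality there is $t_a$ with $\mathbb P^0(\tau\wedge\zeta>t_a)\le1/4$, so $\mathbb P^0(\zeta\le t_a)\ge1/4$. By (F3),

$$\mathbb P_\theta(\zeta\le t_a)\ge e^{-t_a/T}/16\qquad\text{whenever }F(\theta)\le a. \tag{A5}$$

**Step 3: conclusion.** If $W=0$ and $u\ne0$, then $W$ leaves zero immediately. So (A5) gives a positive probability of explosion from every nonzero state.

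By (A5) and the strong Markov property, a nonexploding path almost surely leaves each set $\{F\le a\}$ for good. Hence $W_t\to0$ on $\{\zeta=\infty\}$. Lemma 2 then gives $\theta_t\to0$, which proves Part 1.

Now let $T\le T_0$ and choose a nonzero neuron. On $\{\zeta=\infty\}$, it eventually stays in the punctured cone, and $v_t\to0$. By Lemma 3, from some time on $\log V$ has drift at least $c$ and a martingale part with quadratic variation $O(t)$. Thus $\log V\to+\infty$, contradicting $\theta_t\to0$. Hence $\mathbb P(\zeta=\infty)=0$. ∎

### 5. Proof of Theorem 4

If $n=1$, then under $\mathbb P^0$ the processes $u_i\pm w_i$ are local martingales of constant sign. Facts (F1) and (F3) exclude explosion. Assume from now on that $n=2$, or that $n=3$ and $\Sigma\propto I$.

**Step 1: a drift bound at infinity.** Put $\tilde v=\Sigma^{-1/2}v=Y^{\top}u$. Equation (4) gives

$$\tilde G=4T\big(\Xi+O(\langle v\rangle)\big),\qquad \Xi=|\Sigma\tilde v|^2I+\Sigma\tilde v\tilde v^{\top}\Sigma.$$

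There is a matrix $A\succ0$, commuting with $\Sigma$, such that

$$2\tilde v^{\top}A\Xi A\tilde v-(\tilde v^{\top}A\tilde v)\operatorname{tr}(A\Xi)\ge0\qquad\text{for all }\tilde v. \tag{A6}$$

For $n=3$ and $\Sigma\propto I$, the choice $A=I$ gives equality. For $n=2$, choose coordinates in which $\Sigma\propto\operatorname{diag}(1,s)$ with $0<s\le1$, and take $A=\operatorname{diag}(1,2)$. The left side of (A6) is then a positive multiple of

$$(8s-3s^2)\tilde v_1^2\tilde v_2^2+6s^2\tilde v_2^4\ge0.$$

Let $N=1+\operatorname{tr}YAY^{\top}$. Itô's formula gives

$$\mathcal L\log N=\frac{4\tilde v^{\top}A(\Sigma^{-1/2}b-\Sigma\tilde v)}{N}+\frac{N|u|^2\operatorname{tr}(A\tilde G)-2\tilde v^{\top}A\tilde GA\tilde v}{N^2}.$$

Put $E_{ij}=u_iw_j-u_jw_i$ and $\mathcal E=\sum_{i<j}|E_{ij}|^2$. Lagrange's identity gives

$$N|u|^2=\tilde v^{\top}A\tilde v+|u|^2+O(\mathcal E).$$

By Eq. (6), $|u|^2\le\|W\|^2+q_0$ along the path, where $q_0=\sum_i\max(-Q_i(0),0)$. Thus $|u|^2$ and $|v|$ are $O(N)$. By (A6), the second fraction is at most $KT\langle v\rangle^2(1/N+\mathcal E)$. For $T$ small in terms of the data and $q_0$, we conclude that

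$$\mathcal L\log N\le\frac{K-c|v|^2}{N}+K\langle v\rangle^2\mathcal E. \tag{A7}$$

**Step 2: integrability of the last term.** At width one, $\mathcal E=0$. For $n=2$ and any width we use minors of the weight matrix, in the spirit of the determinant argument of Ref. [9].

Fix $i<j$. Put $m=\det(w_i,w_j)$ and $E=E_{ij}$, and let $J$ be the rotation by $90^\circ$. Then

$$dm=E\cdot J\,dM,\qquad dE=mJ\,dM-GE\,dt.$$

Using $G+JGJ^{\top}=(\operatorname{tr}G)I$, we find

$$\frac d{dt}\big(m^2-|E|^2\big)=-\big(m^2-|E|^2\big)\operatorname{tr}G+E^{\top}GE.$$

Suppose that $\int_0^\zeta E^{\top}GE\,dt=\infty$. Then $m^2-|E|^2$ becomes positive and stays positive, so $m$ eventually has constant sign. But under $\mathbb P^0$, $m$ is a local martingale, and by (A1) its quadratic variation is infinite on this event. By (F1) the event has probability zero. Together with (F3), this gives

$$\int_0^\zeta\langle v\rangle^2\mathcal E\,dt<\infty\qquad\mathbb P\text{-almost surely on }\{\zeta<\infty\}.$$

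**Step 3: no explosion.** By (F3) we may take $T$ small enough for (A7). On $\{\zeta<\infty\}$, the integrated drift of $\log N$ is bounded above. Since $\log N\ge0$, its martingale part is bounded below, and so converges by (F1). Then $N$, and with it $\rho$, stays bounded. This contradicts explosion and proves Part 1.

**Step 4: existence.** Zero neurons stay zero, so it suffices to treat width one. Work on the punctured cone $\mathcal C=\{|w|\ge|u|\}\setminus\{0\}$, which is invariant and locally compact. On it, $q_0=\mathcal E=0$ and $N\asymp1+\rho$.

Fix a small $T$. By (A7) and Lemma 1, for small $\eta>0$,

$$\mathcal L(\log N-\eta H)\le-c+\frac K{1+\rho}.$$

Choose a smooth function $\mathcal V$ on $\mathcal C$ that equals $\log N-\eta H$ for large $\rho$ and equals $-\log V$ near the origin, with $V$ from Lemma 3. It is bounded below, and

$$\mathcal L\mathcal V\le-c+K\mathbf 1_{\mathcal K}$$

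for a compact set $\mathcal K\subset\mathcal C$. Itô's formula and localization give

$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P(\theta_s\in\mathcal K)\,ds\ge\frac cK.$$

By (F5), there is a stationary distribution on $\mathcal C$. If it were trivial, $u$ would vanish at all times. This is impossible, because $\Gamma(u)=w^{\top}Gw>0$ on $\mathcal C$. ∎

### 6. Proof of Theorem 1

Theorems 2–4 cover $n\ge2$. For $n=1$ we check that the solution of Ref. [1] is stationary in the sense used here.

By symmetry, take $b>0$. Keep one subnetwork, with all its weights equal to $u>0$, so that $du=u^D\,dM$. Its scale density is

$$s'(u)=\exp\Big(-\int_1^u\frac{2\mu(a^{D+1})}{a^DG(a^{D+1})}\,da\Big).$$

It tends to a positive constant at infinity, and for small $T$ it is at least $cu^{-2D}$ near zero. The scale function therefore diverges at both ends, and the speed density $1/(u^{2D}Gs')$ is integrable. The diffusion is positive recurrent on $(0,\infty)$. ∎

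### 7. Proof of Theorem 5

By Lemma 2, $\pi$ is carried by the cone $|u|\le r$, where $r=|w|$ and $|v|=|u|r$. Hence $\pi(\mathcal Lf)=0$ for every $C^2$ function $f$ that is constant for large $r$.

The control $h=\pm w/|w|$, with the sign of $u$, sends both $|u|$ and $r$ to infinity. By (F4), $\pi(u\ne0,\ r>R)>0$ for every $R$.

Let $\delta=(n+1)/2\in\{3/2,2\}$ and $A_R=\{R\le r\le2R\}$. All estimates below are for large $r$ and $R$.

**Step 1: two generator estimates.** Equation (4) gives, for a function of $r$ alone,

$$\mathcal Lf=\frac{4T|v|^4}{r^2}\Big(f''+\frac{\delta-1}{r}f'\Big)+O\Big(\langle v\rangle^2\Big(|f''|+\frac{|f'|}r\Big)\Big). \tag{A8}$$

Let $\chi(r)\ge0$, and let $\psi(u)$ be convex with $\psi(0)=\psi'(0)=0$, so that $0\le\psi\le u\psi'$. The product rule and (A1) give

$$\mathcal L(\psi\chi)\ge cr^2\langle v\rangle^2\psi''\chi-Kr\langle v\rangle|\psi'|\chi-K\langle v\rangle^2|u\psi'|\big(r|\chi'|+r^2|\chi''|\big). \tag{A9}$$

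When $\psi=u^2$, the first term absorbs the second.

**Step 2: sub- and superharmonic functions.** Let $f_0$ be an antiderivative of $r^{1-\delta}$. It tends to infinity, and (A8) gives $|\mathcal Lf_0|\le K\langle v\rangle^2r^{-\delta}$.

Put $f_1=r^{1-\delta}+u^2r^{-\delta-3/2}$. By (A8) and (A9),

$$\mathcal Lf_1\ge c|v|^4r^{-3-\delta}+c\langle v\rangle^2r^{1/2-\delta}-K\langle v\rangle^2r^{-1-\delta}-K|v|^2\langle v\rangle^2r^{-7/2-\delta}\ge|\mathcal Lf_0|.$$

The functions $\Psi_\pm=f_0\pm f_1$ therefore satisfy $\mathcal L\Psi_+\ge0\ge\mathcal L\Psi_-$.

Since $0\le f_1\le2f_0'$, we have $f_0^{-1}(\Psi_\pm)=r+O(1)$. The noise coefficient of $\Psi_\pm$ along $w/r$ is

$$u\,\partial_r\Psi_\pm+r\,\partial_u\Psi_\pm=ur^{1-\delta}\big(1+O(1/r)\big).$$

Hence $\Gamma(\Psi_\pm)\asymp u^2\langle v\rangle^2r^{2-2\delta}$.

**Step 3: the mass of a shell.** For a smooth, compactly supported probability density $\phi$ located far out on the real line, put

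$$J_\pm(\phi)=\pi\big[\Gamma(\Psi_\pm)\phi(\Psi_\pm)\big].$$

Let $\phi_1$ be supported to the left of $\phi_2$. Choose $\Theta$ that vanishes on the far left and has $\Theta''=\phi_1-\phi_2$. Then $\Theta'$ is nonnegative and compactly supported. Apply stationarity to $\Theta(\Psi_\pm)$, extended by zero for small $r$:

$$J_\pm(\phi_2)-J_\pm(\phi_1)=2\pi\big[\Theta'(\Psi_\pm)\mathcal L\Psi_\pm\big].$$

Since $\pi(u\ne0,\ r>R)>0$ for every $R$, we can fix $\phi_1$ with $J_+(\phi_1)>0$. It follows that $J_+(\phi_2)\ge c$ and $J_-(\phi_2)\le K$ for every $\phi_2$ to its right.

Now $f_0(2R)-f_0(R)\asymp R^{2-\delta}$. For the lower bound, take $\phi_2\le KR^{\delta-2}$ supported in $f_0([5R/4,7R/4])$. For the upper bound, take $\phi_2\ge cR^{\delta-2}$ on $f_0([R/2,3R])$. These choices give

$$\pi\big[u^2\langle v\rangle^2;A_R\big]\asymp R^\delta. \tag{A10}$$

Let $\chi$ be a smooth bump at scale $R$, equal to one on $[R,2R]$ and supported in $[R/2,4R]$. Integrating (A9) with $\psi=u^2$ and using (A10) gives

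$$\pi\big[\langle v\rangle^2;A_R\big]\le KR^{\delta-2}. \tag{A11}$$

Next let $\psi''$ be any continuous probability density, so that $|\psi'|\le1$. Equations (A9) and (A11) give $\pi[\langle v\rangle^2\psi''(u);A_R]\le KR^{\delta-3}$. Consequently,

$$\pi(u\in da;\ A_R)\le\frac{KR^{\delta-3}}{1+R^2a^2}\,da. \tag{A12}$$

**Step 4: the tail.** On $A_R$, the event $|v|>s$ requires $|u|>s/(2R)$. By (A12), it has mass at most $KR^{\delta-4}/s$. The event also requires $r>\sqrt s$. Summing over $R=2^k\sqrt s$ with $k\ge0$ gives

$$\pi(|v|>s)\le Ks^{\delta/2-3}.$$

For the converse, (A11) shows that $\{|u|\le\eta R\}$ contributes at most $K\eta^2R^\delta$ to (A10). For small $\eta$, the complement thus contributes at least $cR^\delta$. The integrand is at most $KR^6$, so

$$\pi(|v|>\eta R^2)\ge cR^{\delta-6}.$$

Since $3-\delta/2=(11-n)/4$, the two bounds prove the theorem. ∎

## References

[1] L. Ziyin, H. Li and M. Ueda, Noise balance and stationary distribution of stochastic gradient descent, arXiv:2308.06671.

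[2] S. Mandt, M. D. Hoffman and D. M. Blei, Stochastic gradient descent as approximate Bayesian inference, J. Mach. Learn. Res. 18 (2017).

[3] T. Mori, L. Ziyin, K. Liu and M. Ueda, Power-law escape rate of SGD, arXiv:2105.09557.

[4] M. Gürbüzbalaban, U. Şimşekli and L. Zhu, The heavy-tail phenomenon in SGD, arXiv:2006.04740.

[5] F. Chen, D. Kunin, A. Yamamura and S. Ganguli, Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks, arXiv:2306.04251.

[6] G. Corlouer, A. Semler, A. Strang and A. Gietelink Oldenziel, Stochastic gradient descent in the saddle-to-saddle regime of deep linear networks, arXiv:2604.06366.

[7] L. Ziyin, M. Wang, H. Li and L. Wu, Parameter symmetry and noise equilibrium of stochastic gradient descent, arXiv:2402.07193.

[8] L. Ziyin, B. Li, T. Galanti and M. Ueda, Type-II saddles and probabilistic stability of stochastic gradient descent, arXiv:2303.13093.

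[9] A. Varre, M. Sagitova and N. Flammarion, SGD vs GD: Rank deficiency in linear networks, NeurIPS (2024).

[10] B. Lyu and Z. Zhu, Implicit bias of (stochastic) gradient descent for rank-1 linear neural network, NeurIPS (2023).

[11] B. García Malaxechebarría, C. Paquette, M. Fazel and D. Drusvyatskiy, High-dimensional limit of SGD for diagonal linear networks, arXiv:2605.17177.

[12] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. (Springer, 2012).

[13] N. Meyers and J. Serrin, The exterior Dirichlet problem for second order elliptic partial differential equations, J. Math. Mech. 9 (1960).

[14] Y. Peres, S. Popov and P. Sousi, On recurrence and transience of self-interacting random walks, Bull. Braz. Math. Soc. 44 (2013).

[15] D. W. Stroock and S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol. III (1972).
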